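\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ha}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Half A Spherical Ensemble:\\ Repulsive Lines For The Sliced Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Monte Carlo integration of even functions on the sphere of $\R^3$, such as the integrand of the sliced Wasserstein distance. An even function only sees the lines spanned by the quadrature nodes. The spherical ensemble makes its points repel each other, and we ask how much of this repulsion is left between its lines. The answer is exactly half. We prove that the lines of a spherical ensemble of $2N$ points are distributed as the union of two \emph{independent} copies of one isotropic process of $N$ lines, which we call the axial ensemble. No other splitting exists, and there is none for an odd number of points. The axial ensemble is Pfaffian rather than determinantal. It can be sampled exactly from the eigenvalues of $G^{-1}\overline GJ$, where $G$ is a single complex Gaussian matrix and $J$ is the standard symplectic matrix. We compute its variance for every integrand and prove a central limit theorem. For the same number of evaluations of an even integrand, its variance never exceeds that of the spherical ensemble, and is asymptotically half of it for Lipschitz integrands. Finally, we show that this constant is optimal, on average over rotations, in a class that contains all equal-weight projection determinantal quadratures.
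\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) give randomized quadratures whose variance decays faster than $1/N$, where $N$ is the number of nodes \citep{BaHa20}. On the sphere $\Sp\subset\R^3$, the reference example is the spherical ensemble of \citet{Kri09}. It is isotropic, it is sampled by solving one eigenvalue problem, and its variance is of order $1/N^2$ for Lipschitz integrands \citep{RiVi07,Ber24}.

A common source of integrals on the sphere is the sliced Wasserstein (SW) distance, which averages one-dimensional transport costs over all directions of projection; see \citet{SiDeTi25}. \citet{PeBaDe26} compare repulsive quadratures for this task. In $\R^3$, the spherical ensemble has the best proven rate among the methods they review. In another part of their paper, they observe that the SW integrand is even, and relate this to the success of the \emph{UnifOrtho} estimator of \citet{Row19}.

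Taken together, these two observations raise a question. For an even integrand, two nearly opposite nodes are as redundant as two nearly equal ones. \emph{UnifOrtho} keeps lines apart, but only three at a time. The spherical ensemble couples all its nodes, but does nothing to avoid opposite pairs. What is the law of the lines that it spans, and is there a counterpart of the spherical ensemble in which the lines themselves repel?

Existing constructions do not provide one. The fast DPPs of \citet{LeBa24} need a complex structure, and the space of lines, which is the real projective plane, is not even orientable. The isotropic DPPs used on that space are harmonic ensembles \citep{And23,Bel26}, for which the variance guarantee is of order $N^{-3/2}$ \citep{TrGuGh26}. The real and quaternion spherical ensembles \citep{FoMa12,May13} are symmetric with respect to a plane, and are not isotropic.

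Our main contribution is an exact answer. First, the lines of a spherical ensemble of even size split into two independent samples of the same process, the \emph{axial ensemble} (Theorem~\ref{t:split}). A practitioner who estimates the SW distance with a spherical ensemble of even size is thus averaging two independent runs of a better method. Second, we give a random matrix model that produces one such run (Theorem~\ref{t:matrix}). Third, we deduce that the resulting estimator halves the asymptotic variance (Theorem~\ref{t:var}). As a complement, we show that no equal-weight projection DPP does better (Theorem~\ref{t:lower}). To our knowledge, the axial ensemble, its matrix model and the splitting have not appeared before.

The closest earlier results are the decompositions into independent parts of the absolute values of the GUE spectrum \citep{For06,EdLa15}, and of the spectra of powers of Haar and Ginibre matrices \citep{Rai03,Dub18}. There, a unitary symmetry makes a matrix block diagonal, and the parts are again determinantal. Here the symmetry is antiunitary, and the parts are identically distributed and not determinantal.

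Section~\ref{s:background} collects background. Section~\ref{s:axial} constructs the axial ensemble, and Section~\ref{s:var} studies its variance. Section~\ref{s:lower} compares it with determinantal quadratures, and Section~\ref{s:discussion} discusses limitations. Two lemmas are proved in the appendix.

\section{Even integrands and the spherical ensemble}\label{s:background}

\subsection{Even integrands}

We write $\mathrm{d}x$ for the uniform probability measure on $\Sp$, and $L_\ell$ for the Legendre polynomials, with $L_\ell(1)=1$. For a real $f\in L^2(\Sp)$, let $\mu_\ell(f)$ be the squared norm of its component on the spherical harmonics of degree $\ell$. The Sobolev space $H^1$ consists of those $f$ for which
\[
\|\nabla f\|^2:=\int|\nabla f|^2\dd x=\sum_{\ell\ge1}\ell(\ell+1)\mu_\ell(f)<\infty .
\]
Let $p\ge1$, and let $\mu,\nu$ be probability measures on $\R^3$ with finite $p$-th moments. Then $SW_p^p(\mu,\nu)$ is the integral of $f^{(p)}_{\mu,\nu}(x)=W_p^p(x_\#\mu,x_\#\nu)$, where $x_\#\mu$ is the image of $\mu$ by $y\mapsto x^Ty$. This integrand is even, and it is Lipschitz \citep{BaGu21}.

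The \emph{lines} of a point process $\{X_i\}$ on $\Sp$ are the pairs $\{\pm X_i\}$. Their law is determined by the generating functional $h\mapsto\E\prod_ih(X_i)$, restricted to bounded even $h$. The generating functional of a union of independent processes is the product of their generating functionals.

\subsection{The spherical ensemble}

The spherical ensemble of size $n$ is the process $(Y_1,\dots,Y_n)$ with density proportional to $\prod_{i<j}\|y_i-y_j\|^2$ on $(\Sp)^n$ \citep{Kri09}. We shall use homogeneous coordinates. A unit vector $\xi=(\alpha,\beta)\in\C^2$ is a \emph{lift} of $x\in\Sp$ if $\alpha/\beta$ is the stereographic projection of $x$. In that case, $\xi'=(-\bar\beta,\bar\alpha)$ is a lift of $-x$, and $\xi''=-\xi$. Write $[\xi,\eta]=\det(\xi,\eta)$. If $\xi$ and $\eta$ lift $x$ and $y$, then
\begin{equation}\label{e:brackets}
|[\xi,\eta]|^2=\frac{1-x^Ty}{2},\qquad[\xi,\xi']=1,\qquad[\xi',\eta']=\overline{[\xi,\eta]},\qquad[\xi',\eta]=-\overline{[\xi,\eta']}.
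\end{equation}
Let $v(\xi)\in\C^n$ have entries $\binom{n-1}{k}^{1/2}\alpha^k\beta^{n-1-k}$, for $0\le k<n$. The Vandermonde identity reads
\begin{equation}\label{e:vdm}
\det\big(v(\xi_1),\dots,v(\xi_n)\big)=\pm c_n\prod_{i<j}[\xi_i,\xi_j],\qquad c_n=\prod_{k=0}^{n-1}\binom{n-1}{k}^{1/2},
\end{equation}
with a sign that only depends on $n$. The rank-one projection $\Pi_x=v(\xi)v(\xi)^*$ does not depend on the lift, and $n\int\Pi_x\dd x=I$. By \eqref{e:brackets}, \eqref{e:vdm} and Andr\'eief's identity,
\begin{equation}\label{e:toeplitz}
\E\prod_{i=1}^nh(Y_i)=\det T_h,\qquad\text{where }T_h=n\int h(x)\Pi_x\dd x .
\end{equation}
The spherical ensemble is a projection DPP, with $|K(x,y)|^2=n^2\big((1+x^Ty)/2\big)^{n-1}$. The variance of $\sum f(Y_i)$ is therefore $n\int f^2-\iint f(x)f(y)|K(x,y)|^2$, and the Funk--Hecke formula gives
\begin{equation}\label{e:varsph}
\Var\sum_{i=1}^nf(Y_i)=n\sum_{\ell\ge1}\big(1-b_\ell(n)\big)\mu_\ell(f),\qquad
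b_\ell(n)=n\int_0^1u^{n-1}L_\ell(2u-1)\dd u=\prod_{k=1}^\ell\frac{n-k}{n+k}.
\end{equation}
Finally, \citet[Theorem 1]{RiVi07} prove that for $f\in H^1$,
\begin{equation}\label{e:RV}
\sum_{i=1}^nf(Y_i)-n\int f\dd x\ \xrightarrow{\ law\ }\ \mathcal N\big(0,\|\nabla f\|^2\big).
\end{equation}

\section{A new candidate estimator}\label{s:axial}

\subsection{The axial ensemble}

\begin{defi}[Axial ensemble]
The axial ensemble of size $N$ is the process $(X_1,\dots,X_N)$ with density
\begin{equation}\label{e:density}
\frac1{Z_N}\prod_{1\le i<j\le N}\big(1-(x_i^Tx_j)^2\big)
\end{equation}
on $(\Sp)^N$. The associated estimator of $\int f\dd x$ is $I_N^{\mathrm{ax}}(f)=\frac1N\sum_if(X_i)$.
\end{defi}

Each factor in \eqref{e:density} is the squared sine of the angle between two lines. It is largest when they are orthogonal, so that the axial ensemble can be seen as a soft version of \emph{UnifOrtho} that accepts any number of lines.

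\begin{thm}[Splitting]\label{t:split}
The lines of the spherical ensemble of size $2N$ are distributed as the union of the lines of two independent axial ensembles of size $N$. Moreover,
\[
Z_N=\frac{N!\,2^{N(N-1)}}{N^N\prod_{k=0}^{N-1}\binom{2N-1}{k}}.
\]
\end{thm}

\begin{proof}
Let $n=2N$, and let $\xi_i$ lift $x_i$. By \eqref{e:brackets},
\[
[\xi_i,\xi_j]\,[\xi_i,\xi_j']\,[\xi_i',\xi_j]\,[\xi_i',\xi_j']=-\frac{1-x_i^Tx_j}{2}\cdot\frac{1+x_i^Tx_j}{2}.
\]
Applying \eqref{e:vdm} to $\xi_1,\xi_1',\dots,\xi_N,\xi_N'$ thus gives, with a sign that only depends on $N$,
\begin{equation}\label{e:onedet}
\det\big(v(\xi_1),v(\xi_1'),\dots,v(\xi_N),v(\xi_N')\big)=\pm c_{2N}\,2^{-N(N-1)}\prod_{i<j}\big(1-(x_i^Tx_j)^2\big).
\end{equation}
Let $h$ be bounded and even. By the formula of \citet{deB55}, the integral of the left-hand side of \eqref{e:onedet} against $\prod_ih(x_i)\dd x_i$ is $N!\Pf M_h$, where
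\[
M_h=\int h(x)\big(v(\xi)v(\xi')^T-v(\xi')v(\xi)^T\big)\dd x .
\]
Consequently, $\E\prod_ih(X_i)=\Pf M_h/\Pf M_1$.

We now identify $M_h$. Let $S$ be the antidiagonal matrix with entries $S_{k,n-1-k}=(-1)^{n-1-k}$. It is orthogonal, and antisymmetric since $n$ is even, so that $\det S=1$. The binomial formula gives
\begin{equation}\label{e:S}
v(\eta)^TSv(\xi)=[\eta,\xi]^{n-1},\qquad v(\eta)^T\overline{v(\xi)}=[\eta,\xi']^{n-1}.
\end{equation}
Hence $Sv(\xi')=\overline{v(\xi)}$, that is, $v(\xi')^T=v(\xi)^*S$. Now replace $\xi$ by $\xi'$. Since $n-1$ is odd, we have $v(\xi'')=-v(\xi)$, and so $-v(\xi)^T=v(\xi')^*S$. As $h$ is even,
\[
M_h=\int h(x)(\Pi_x+\Pi_{-x})\dd x\;S=\frac1N\,T_hS .
\]
For $h=1$ we get $|\Pf M_1|=N^{-N}$, which gives $Z_N$. For general $h$, we obtain
\begin{equation}\label{e:square}
\Big(\E\prod_{i=1}^Nh(X_i)\Big)^2=\frac{\det M_h}{\det M_1}=\det T_h=\E\prod_{i=1}^{2N}h(Y_i),
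\end{equation}
which is the claimed identity in law.
\end{proof}

The parity of $n$ enters the proof through a single sign, the one behind Kramers degeneracy in quantum mechanics. The next result shows that this restriction is real, and that no further splitting is possible.

\begin{prop}\label{p:unique}
Suppose that the lines of the spherical ensemble of size $n$ are distributed as the union of two independent processes of lines, neither of which is almost surely empty. Then $n$ is even, and both are axial ensembles of size $n/2$.
\end{prop}

\begin{proof}
The two cardinalities are independent and have a constant sum, so they are deterministic. The two generating functionals $q_1,q_2$ are thus homogeneous polynomials in the real bounded even function $h$, with $q_1(h)q_2(h)=\det T_h$.

If $T_g=0$ and $\det T_h\neq0$, the product of the two polynomials $s\mapsto q_i(h+sg)$ is a nonzero constant, so each of them is constant. This extends to all $h$ by perturbing $h$ with a small constant. Therefore $q_1$ and $q_2$ are polynomials on the finite-dimensional space of the matrices $T_h$.

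Rotations act continuously on this space and preserve $\det T_h$. They permute its finitely many irreducible factors, which we normalize to equal $1$ at $h=1$. Since $SO(3)$ is connected, each factor is invariant. Let $q$ be a normalized divisor of $\det T_h$, of degree $k$. Its differential at $h=1$ is an invariant linear form. Averaging over rotations and using Euler's identity, we see that this form is $h\mapsto k\int h\dd x$.

Now restrict to even functions $h$ of the third coordinate. Then $T_h$ is diagonal, with entries $e_0(h),\dots,e_{n-1}(h)$ that satisfy $e_j=e_{n-1-j}$ and $e_j(1)=1$. The forms $e_j$ with $j\le(n-1)/2$ are linearly independent, because the Bernstein polynomials are. On such functions, $q=\prod_{j\le(n-1)/2}e_j^{m_j}$ for some integers $m_j$. Differentiating at $h=1$ gives
\[
\sum_{j\le(n-1)/2}m_je_j(h)=k\int h\dd x=\frac kn\sum_{j=0}^{n-1}e_j(h).
\]
If $n$ is odd, then $m_{(n-1)/2}=k/n$, so $k\in\{0,n\}$ and $\det T_h$ is irreducible. If $n=2N$, then $m_0=k/N$, so $k\in\{0,N,2N\}$. In this case the generating functional of the axial ensemble is irreducible, and we conclude by \eqref{e:square} and unique factorization.
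\end{proof}

\subsection{Correlation functions}

\begin{prop}\label{p:pf}
The axial ensemble is a Pfaffian point process. Its $k$-point correlation function is $\rho_k=\Pf\big(\mathbf K(x_i,x_j)\big)_{i,j\le k}$, where, for lifts $\xi,\eta$ of $x,y$,
\[
\mathbf K(x,y)=N\begin{pmatrix}[\xi,\eta]^{2N-1}&[\xi,\eta']^{2N-1}\\{}[\xi',\eta]^{2N-1}&[\xi',\eta']^{2N-1}\end{pmatrix}.
\]
In particular, $\rho_1=N$ and
\begin{equation}\label{e:rho2}
\rho_2(x,y)=N^2\Big[1-\Big(\frac{1+x^Ty}2\Big)^{2N-1}-\Big(\frac{1-x^Ty}2\Big)^{2N-1}\Big].
\end{equation}
\end{prop}

\begin{proof}
This is the usual computation for symplectic ensembles \citep{TrWi98}. Let $\omega=\int v(\xi)\wedge v(\xi')\dd x$ be the bivector with matrix $M_1$. Let $V$ have columns $V_1,\dots,V_{2k}$ equal to $v(\xi_1),v(\xi_1'),\dots,v(\xi_k),v(\xi_k')$. Integrating out $N-k$ variables in \eqref{e:onedet} gives
\[
\rho_k=\frac{V_1\wedge\dots\wedge V_{2k}\wedge\omega^{N-k}/(N-k)!}{\omega^N/N!}=\Pf\big(V^TM_1^{-T}V\big).
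\]
For the second equality, both sides are alternating and multilinear in the columns of $V$, and they agree on the vectors of a basis that puts $\omega$ in standard form. Since $M_1^{-T}=NS$, the kernel follows from \eqref{e:S}, and \eqref{e:rho2} from \eqref{e:brackets}.
\end{proof}

For $N\ge2$, the axial ensemble is not a projection DPP, either as a process of points or as a process of lines. Indeed, the kernel $N^2-\rho_2$ has eigenvalue $Nb_\ell(2N)>0$ in each even degree $\ell\le2N-2$, so its rank is $N(2N-1)$. If $K$ has rank $N$, the kernel $K(x,y)K(y,x)$ has rank at most $N^2$.

\subsection{A random matrix model}

Theorem~\ref{t:split} does not say which lines of a spherical ensemble belong to which half. The following model samples one half directly.

\begin{thm}[Matrix model]\label{t:matrix}
Let $G$ be a $2N\times2N$ matrix with i.i.d.\ standard complex Gaussian entries, let $\overline G$ be its entrywise conjugate, and let $J=\left(\begin{smallmatrix}0&I_N\\-I_N&0\end{smallmatrix}\right)$. Map the eigenvalues of $G^{-1}\overline GJ$ to $\Sp$ by inverse stereographic projection. Almost surely, they form $N$ distinct antipodal pairs. These pairs are distributed as the lines of the axial ensemble of size $N$.
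\end{thm}

\begin{proof}
Like \citet{Kri09}, we use a generalized Schur decomposition. Ours is real on the left and quaternionic on the right.

\emph{Step 1: a quaternionic formulation.} Write $G=(A\,|\,B)$ with two $2N\times N$ blocks, and set $W=A+B\mathsf j\in\Ha^{2N\times N}$. The density of $W$ is proportional to $e^{-\|W\|^2}$. Identify $\Sp$ with the unit imaginary quaternions. Call $x\in\Sp$ an \emph{axis} of $W$ if $(a+xb)W=0$ for some row vectors $a,b\in\R^{2N}$, not both zero. If $x$ is an axis, then so is $-x$.

Write $x=\bar q\,\mathsf i\,q$, where $q=\alpha+\beta\mathsf j$ is a unit quaternion. The condition becomes $(a+\mathsf ib)\,qW=0$, and
\[
qW=(\alpha A-\beta\overline B)+(\alpha B+\beta\overline A)\,\mathsf j .
\]
Hence $x$ is an axis if and only if $\chi_W(\alpha,\beta):=\det(\alpha G+\beta\overline GJ)$ vanishes. When $G$ is invertible, this means that $z=-\alpha/\beta$ is an eigenvalue of $G^{-1}\overline GJ$. A direct computation gives
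\[
x=\frac{(|z|^2-1)\,\mathsf i-2\bar z\,\mathsf k}{1+|z|^2}.
\]
Up to a fixed isometry of $\Sp$, this is the inverse stereographic projection of $z$. Since \eqref{e:density} is invariant under isometries, it is enough to find the law of the axes.

\emph{Step 2: triangular matrices.} Consider first $N=1$, and $s\in\Ha^{2\times1}$ with entries that are linearly independent over $\R$. By the Gram--Schmidt process,
\begin{equation}\label{e:block}
s=g\begin{pmatrix}1\\x\end{pmatrix}u,\qquad g\in GL_2(\R),\quad x\in\Sp,\quad u\in\Ha,\quad|u|=1 .
\end{equation}
The axes of $s$ are $\pm x$, and $\Delta(s):=|\det g|$ is the area spanned by the two entries of $s$.

For general $N$, view matrices in $\Ha^{2N\times N}$ as $N\times N$ arrays of $2\times1$ blocks. The form $\chi_W$ is the determinant of the $\C$-linear map $w\mapsto wqW$ from $\C^{2N}$ to $\Ha^N$, with scalars acting on the left. Suppose that
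\begin{equation}\label{e:schur}
W=ORU,\qquad O\in O(2N),\quad U\in Sp(N),\quad R\text{ block upper triangular},
\end{equation}
where $Sp(N)$ is the quaternionic unitary group. Then $\chi_W$ is a nonzero multiple of $\prod_i\chi_{R_{ii}}$. In particular, the discriminant of $\chi_W$ does not vanish identically in $W$. Almost every $W$ is therefore \emph{generic}, in the sense that $\chi_W$ has $2N$ distinct projective roots.

\emph{Step 3: counting decompositions.} Modulo block diagonal factors in $O$ and $U$, a decomposition \eqref{e:schur} is a pair of flags such that $E_kW\subset F_k$ for $1\le k\le N$. Here $E_k\subset\R^{2N}$ has dimension $2k$, and $F_k\subset\Ha^N$ is a left subspace of dimension $k$. Let $W$ be generic. Its rows are independent over $\R$, since otherwise $\chi_W=0$.

Given an admissible pair $(E_1,F_1)$, choose a basis $a,b$ of $E_1$ such that $aW,bW$ are orthonormal over $\R$. These two vectors lie in one quaternionic line, so $aW=-x\,bW$ for some $x\in\Sp$, which is then an axis.

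Conversely, let $x$ be an axis. The corresponding root of $\chi_W$ is simple, so $a+\mathsf ib$ is unique up to a complex factor. The vectors $a,b$ are independent, since otherwise a nonzero real vector would annihilate $W$. Thus $x$ determines $E_1=\mathrm{span}(a,b)$ and $F_1=\Ha\,bW$, and $-x$ determines the same pair.

There are therefore exactly $N$ choices for $(E_1,F_1)$. By Step 2, the matrix induced on the quotients is generic of size $N-1$. By induction, $W$ has exactly $N!$ pairs of flags.

\emph{Step 4: the Jacobian.} The triples made of two flags and a compatible $W$ form a vector bundle over the space of flags, of total real dimension $8N^2$. Equip it with the invariant measure on flags and the Lebesgue measure on fibers. The map that forgets the flags is equivariant under $O(2N)\times Sp(N)$, so we may compute its Jacobian at $O=I$, $U=I$.

Use the chart $(X,Y,R)\mapsto e^{X-X^T}Re^{Y-Y^*}$, where $X$ and $Y$ are strictly lower triangular, with blocks $X_{ij}\in\R^{2\times2}$ and $Y_{ij}\in\Ha$. Variations of $R$ account for the upper triangular blocks. For $i>j$, the $(i,j)$ block of the differential is
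\[
X_{ij}R_{jj}+R_{ii}Y_{ij}+\sum_{k<j}X_{ik}R_{kj}+\sum_{k>i}R_{ik}Y_{kj}.
\]
This system is block triangular when the pairs $(i,j)$ are ordered by $i-j$. Up to a constant, the Jacobian is thus $\prod_{i>j}|\det\Lambda_{R_{ii},R_{jj}}|$, where
\[
\Lambda_{s,t}:\R^{2\times2}\times\Ha\to\Ha^{2\times1},\qquad(X,Y)\mapsto Xt+sY .
\]
Write $s$ as in \eqref{e:block}, and likewise $t=g_1\binom1yu_1$. Then
\[
Xt+sY=g\Big[\tilde X\begin{pmatrix}1\\y\end{pmatrix}+\begin{pmatrix}1\\x\end{pmatrix}\tilde Y\Big]u_1,\qquad\tilde X=g^{-1}Xg_1,\quad\tilde Y=uY\bar u_1 .
\]
The outer factor $g$ contributes $\Delta(s)^4$ to the determinant, and the substitution contributes $\Delta(s)^{-2}\Delta(t)^2$.

It remains to treat the bracket. Let $\C_y=\R+\R y$. The map $\tilde X\mapsto\tilde X\binom1y$ is an isometry onto $\C_y^2$. Decompose $\tilde Y=Y_0+Y_1$ and $x=x_0+x_1$ along $\Ha=\C_y\oplus\C_y^\perp$. Modulo $\C_y^2$, the bracket equals $(Y_1,\;x_0Y_1+x_1Y_0)$. The determinant of this map has absolute value $|x_1|^2=1-(x^Ty)^2$. Altogether,
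\[
|\det\Lambda_{s,t}|=\Delta(s)^2\Delta(t)^2\big(1-(x^Ty)^2\big).
\]

\emph{Step 5: conclusion.} We have $\|W\|=\|R\|$. Apply the area formula, with the constant multiplicity of Step 3, and integrate out the flags and the off-diagonal blocks of $R$. The axes of $W$ are then distributed as the axes $\pm x_i$ of the blocks $R_{ii}$, under a law proportional to
\[
\prod_{i<j}\big(1-(x_i^Tx_j)^2\big)\prod_i\Delta(R_{ii})^{2N-2}e^{-\|R_{ii}\|^2}\dd R_{ii}.
\]
The measure $\Delta(s)^{2N-2}e^{-\|s\|^2}\dd s$ is invariant under $s\mapsto qs$ for every unit quaternion $q$, and this map sends the axis $x$ to $qx\bar q$. The image of that measure on lines is therefore uniform, and we obtain \eqref{e:density}.
\end{proof}

\section{On the variance of the axial estimator}\label{s:var}

Write $I_N^{\mathrm{sph}}(f)$ for the average of $f$ over a spherical ensemble of size $N$. Both $I_N^{\mathrm{sph}}$ and $I_N^{\mathrm{ax}}$ are unbiased, and both use $N$ evaluations of $f$.

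\begin{thm}\label{t:var}
Let $f\in L^2(\Sp)$ be even. For every $N\ge1$,
\begin{equation}\label{e:varax}
\Var I_N^{\mathrm{ax}}(f)=\frac1N\sum_{\ell\ge1}\big(1-b_{2\ell}(2N)\big)\mu_{2\ell}(f)\ \le\ \Var I_N^{\mathrm{sph}}(f).
\end{equation}
The inequality is strict unless $\mu_{2\ell}(f)=0$ for all $1\le\ell<N$. If moreover $f\in H^1$, and in particular if $f=f^{(p)}_{\mu,\nu}$, then
\[
\Var I_N^{\mathrm{ax}}(f)\le\frac{\|\nabla f\|^2}{N(2N+1)},\qquad N^2\Var I_N^{\mathrm{ax}}(f)\to\frac12\|\nabla f\|^2,
\]
and
\[
N\Big(I_N^{\mathrm{ax}}(f)-\int f\dd x\Big)\ \xrightarrow{\ law\ }\ \mathcal N\Big(0,\frac12\|\nabla f\|^2\Big).
\]
\end{thm}

\begin{proof}
By Theorem~\ref{t:split}, the variance of $\sum_{i\le N}f(X_i)$ is half that of $\sum_{i\le2N}f(Y_i)$. The identity in \eqref{e:varax} then follows from \eqref{e:varsph}. The inequality follows from $b_\ell(2N)\ge b_\ell(N)$, which is strict for $1\le\ell<2N$.

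Next, we have
\[
1-b_\ell(n)\le\sum_{k=1}^\ell\frac{2k}{n+k}\le\frac{\ell(\ell+1)}{n+1},
\]
and $n(1-b_\ell(n))\to\ell(\ell+1)$ for fixed $\ell$. This gives the upper bound, and the limit by dominated convergence.

Finally, let $\varphi_N$ be the characteristic function of $N(I_N^{\mathrm{ax}}(f)-\int f\dd x)$. By Theorem~\ref{t:split} and \eqref{e:RV}, $\varphi_N(s)^2\to e^{-s^2\|\nabla f\|^2/2}$, uniformly on bounded intervals. The limit does not vanish, $\varphi_N$ is continuous, and $\varphi_N(0)=1$. Hence $\varphi_N(s)\to e^{-s^2\|\nabla f\|^2/4}$.
\end{proof}

We make three remarks. First, the gain appears at small sample sizes. If $\nu$ is a nontrivial translate of $\mu$, then $f^{(2)}_{\mu,\nu}$ is a quadratic form, and the ratio of the two variances in \eqref{e:varax} is exactly $(N+2)/(2N+1)$.

Second, \eqref{e:varax} has the same form as the formula of \citet{PeBaDe26} for \emph{UnifOrtho}: the i.i.d.\ variance in each degree is multiplied by a coefficient. For \emph{UnifOrtho} in $\R^3$, that coefficient is $0$ in degree $2$ but $7/4$ in degree $4$. Here it always lies in $[0,1]$, and it tends to $0$ in each even degree. By \eqref{e:rho2}, it equals $1$ in odd degrees. The axial estimator is thus never worse than i.i.d.\ sampling, whether or not $f$ is even.

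Third, other properties of the spherical ensemble transfer by taking a square root in \eqref{e:square}. For instance, \citet{Ber12} proves that for Lipschitz $u$,
\[
\log\E\exp\Big(\sum_{i=1}^nu(Y_i)-n\int u\dd x\Big)\le\frac{n}{2(n+1)}\|\nabla u\|^2 .
\]
Together with \eqref{e:square} and Chernoff's bound, this gives, for even Lipschitz $f$ and all $s>0$,
\[
\mathbb P\Big(\Big|I_N^{\mathrm{ax}}(f)-\int f\dd x\Big|\ge s\Big)\le2\exp\Big(-\frac{N(2N+1)s^2}{2\|\nabla f\|^2}\Big).
\]

\section{Comparing with determinantal quadratures}\label{s:lower}

We now ask whether a DPP could have done better. The following class contains both the axial ensemble and its determinantal competitors.

\begin{defi}\label{d:type}
A process of $N$ points on $\Sp$ is \emph{of determinantal type} if the following holds for some integer $r\ge1$. There is a measurable family of Hermitian $rN\times rN$ matrices $P_x$ with
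\[
P_{-x}=P_x,\qquad0\le P_x\le I,\qquad\tr P_x=r,\qquad N\int P_x\dd x=I,
\]
such that $\big(\E\prod_ih(X_i)\big)^r=\det T_h$ for all bounded even $h$, where now $T_h=N\int h(x)P_x\dd x$.
\end{defi}

The axial ensemble corresponds to $r=2$ and $P_x=\Pi_x+\Pi_{-x}$. Any projection DPP with $K(x,x)=N$ corresponds to $r=1$. Indeed, if $\phi$ is the vector of its real or complex orthonormal functions, take $P_x=\big(\phi(x)\phi(x)^*+\phi(-x)\phi(-x)^*\big)/(2N)$. This includes the spherical and harmonic ensembles, and stratified sampling of points or of lines with cells of equal area.

Let $\tau=\tr/(rN)$ be the normalized trace, and let $\V(f)$ be the variance of $\frac1N\sum_if(X_i)$, for $f$ bounded and even. Differentiating $s\mapsto\log\det T_{e^{sf}}$ twice at $0$ shows that this estimator is unbiased, and that $\V(f)=\tau(T_{f^2}-T_f^2)/N$. Expanding the squares, one checks that
\begin{equation}\label{e:V}
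\V(f)=\int\tau\big(P_x(T_f-f(x))^2\big)\dd x=\frac N2\iint\big(f(x)-f(y)\big)^2\,\tau(P_xP_y)\dd x\dd y .
\end{equation}

A process can be tailored to one integrand, for instance by stratifying along its level sets. We therefore compare processes after a uniform random rotation $U$, as is customary for grids. This changes nothing for isotropic processes. The variance becomes
\begin{equation}\label{e:Vbar}
\overline\V(f)=\E_U\V(f\circ U)=\frac N2\iint\omega_f(x,y)\,\tau(P_xP_y)\dd x\dd y,\qquad
\omega_f(x,y)=2\sum_{\ell\ge1}\mu_\ell(f)\big(1-L_\ell(x^Ty)\big).
\end{equation}

In the rest of this section, $f$ is even, Lipschitz and nonconstant. Then $\omega_f$ is a continuous function of the angle $\delta=\arccos|x^Ty|$, and it is positive for $\delta>0$. We have $1-L_\ell(\cos\delta)\le\ell(\ell+1)\delta^2/4$, and the two sides are equivalent as $\delta\to0$. Hence $\omega_f/\delta^2\to\|\nabla f\|^2/2$. For each $\varepsilon\in(0,1)$, there is thus $\delta_0>0$ such that
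\begin{equation}\label{e:omega}
\omega_f(x,y)\ge\frac{1-\varepsilon}2\,\|\nabla f\|^2\min(\delta,\delta_0)^2\qquad\text{for all }x,y .
\end{equation}

\subsection{Isotropic DPPs of lines}

The obvious way to imitate the spherical ensemble is to look for a rotation-covariant DPP on the space of lines. This does not even preserve the rate.

\begin{prop}\label{p:iso}
In Definition~\ref{d:type}, assume that $r=1$ and that each $P_x$ has rank one. Assume also that $P_{gx}=\varrho(g)P_x\varrho(g)^*$ for a unitary representation $\varrho$ of $SU(2)$, acting on $\Sp$ by rotations. Then $\V(f)\ge c_fN^{-3/2}$, where $c_f>0$ only depends on $f$.
\end{prop}

\begin{proof}
Let $o$ be the North pole, and write $P_o=\psi\psi^*$. The stabilizer of $o$ is a maximal torus, so $\psi$ is a weight vector. An element that sends $o$ to $-o$ preserves $\C\psi$ and reverses weights. The weight of $\psi$ is thus zero, and $\psi_{go}=\varrho(g)\psi$ is well defined.

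Then $K(x,y)=N\psi_x^*\psi_y$ is a rotation-invariant projection kernel of rank $N$. Hence $K=\sum_{\ell\in\Lambda}(2\ell+1)L_\ell(u)$ for a finite set $\Lambda$, where $u=x^Ty$; these are the kernels studied by \citet{BeMaOr16}. Let $m=\max\Lambda$, so that $(m+1)^2\ge N$.

By the three-term recurrence, $u^2K=\sum_\ell a_\ell L_\ell(u)$ with $a_\ell\ge0$. Setting $u=1$ gives $\sum_\ell a_\ell=N$. Therefore
\[
\iint(1-u^2)K^2\dd x\dd y=N-\sum_{\ell\in\Lambda}a_\ell\ge a_{m+2}=\frac{(m+1)(m+2)}{2m+3}\ge\frac{\sqrt N}2 .
\]
By \eqref{e:omega}, $\omega_f\ge c(1-u^2)$ for some $c>0$. We conclude with \eqref{e:Vbar}, since $\tau(P_xP_y)=K^2/N^3$ and $\V(f)=\overline\V(f)$.
\end{proof}

\subsection{Arbitrary kernels}

Without any symmetry, the constant of Theorem~\ref{t:var} still cannot be improved.

\begin{thm}\label{t:lower}
For any sequence of processes of determinantal type with $N\to\infty$ points,
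\[
\liminf_{N\to\infty}N^2\,\overline\V(f)\ge\frac12\|\nabla f\|^2 .
\]
The axial ensemble attains this bound, simultaneously for all even Lipschitz $f$.
\end{thm}

The proof uses two lemmas, which are proved in the appendix. The first is a flat version of the bound, and the second reduces the sphere to the flat case. We write $\mathrm{d}^2z$ for the Lebesgue measure on $\R^2$, and $(\cdot)_+$ for the positive part.

\begin{lem}\label{l:trace}
Let $A_1,A_2$ be Hermitian matrices of the same size, and let $H_z=(A_1-z_1)^2+(A_2-z_2)^2$. Then $\int_{\R^2}\tau\big((t-H_z)_+\big)\dd^2z\le\pi t^2/2$ for all $t>0$.
\end{lem}

\begin{lem}\label{l:fold}
For all $\varepsilon\in(0,1)$ and $\delta_0>0$, there is an even map $F:\Sp\to\R^2$ with $|F(x)-F(y)|\le(1+\varepsilon)\min(\delta,\delta_0)$ and the following property. There are finitely many disjoint compact subsets $C_\alpha$ of the open northern hemisphere, of total area $a\ge2\pi(1-\varepsilon)$, on each of which $F$ is injective and preserves area.
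\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Passing to a subsequence, we may assume that $\overline\V(f)=O(N^{-2})$. Fix $\varepsilon$, take $\delta_0$ from \eqref{e:omega}, and take $F=(F_1,F_2)$ from Lemma~\ref{l:fold}. Since $\tau(P_xP_y)\ge0$, equations \eqref{e:V} to \eqref{e:omega} give
\begin{equation}\label{e:compare}
\overline\V(f)\ge\frac{1-\varepsilon}{2(1+\varepsilon)^2}\,\|\nabla f\|^2\,\big(\V(F_1)+\V(F_2)\big).
\end{equation}

Choose even Lipschitz functions $g_\alpha:\Sp\to[0,1]$, with disjoint supports, such that $g_\alpha=1$ on $C_\alpha$. The same comparison shows that $\V(g_\alpha)=O(N^{-2})$. The matrices $B_\alpha=T_{g_\alpha}$ satisfy $0\le B_\alpha\le I$ and $\sum_\alpha B_\alpha^2\le\sum_\alpha B_\alpha\le I$.

For $x\in C_\alpha$, set $e(x)=\tau(|P_x-B_\alpha P_xB_\alpha|)$. We have $P-BPB=(I-B)P+BP(I-B)$ and $\tau(P_x)=1/N$, so the Cauchy--Schwarz inequality gives
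\[
e(x)\le2N^{-1/2}\,\tau\big(P_x(B_\alpha-g_\alpha(x))^2\big)^{1/2}.
\]
By \eqref{e:V}, $\int_{C_\alpha}e(x)\dd x\le2N^{-1/2}\V(g_\alpha)^{1/2}=O(N^{-3/2})$.

Now define $H_z$ from $A_k=T_{F_k}$, and let $C=\bigcup_\alpha C_\alpha$. A point $z\in\R^2$ has at most one preimage $x_\alpha$ in each $C_\alpha$, and $\sum_\alpha B_\alpha P_{x_\alpha}B_\alpha\le I$. Since $t-H_z\le(t-H_z)_+\le t$,
\[
\sum_{x\in C,\,F(x)=z}\tau\big(P_x(t-H_z)\big)\le\tau\big((t-H_z)_+\big)+t\sum_{x\in C,\,F(x)=z}e(x).
\]
Integrate over $z$, and change variables in each $C_\alpha$. The function $x\mapsto\tau(P_xH_{F(x)})$ is even and nonnegative. By \eqref{e:V}, its integral over a hemisphere with respect to area is $2\pi(\V(F_1)+\V(F_2))$. Lemma~\ref{l:trace} thus yields
\[
\frac{ta}N-2\pi\big(\V(F_1)+\V(F_2)\big)\le\frac\pi2t^2+O(tN^{-3/2}).
\]
Taking $t=a/(\pi N)$, we obtain
\[
N^2\big(\V(F_1)+\V(F_2)\big)\ge\Big(\frac a{2\pi}\Big)^2-O(N^{-1/2})\ge(1-\varepsilon)^2-O(N^{-1/2}).
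\]
Insert this in \eqref{e:compare}, let $N\to\infty$, and then let $\varepsilon\to0$. The last assertion is Theorem~\ref{t:var}.
\end{proof}

\section{Discussion}\label{s:discussion}

For an even integrand, a spherical ensemble of even size behaves as two independent samples. The axial ensemble removes this redundancy while keeping isotropy, explicit correlations, a matrix model and a fast central limit theorem. For the SW distance in $\R^3$, it reaches the variance of the spherical ensemble with asymptotically $\sqrt2$ times fewer projections.

This gain has limits. It is a constant factor, and sampling requires an eigenvalue problem of size $2N$ rather than $N$. It matters when evaluations of the integrand dominate the cost, or when the nodes are reused. We have not run experiments. Theorem~\ref{t:lower} says nothing about control variates or randomized grids, and \citet{PeBaDe26} find grids to be the most accurate method in $\R^3$. Our results do not contradict their recommendation.

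Two questions remain open. We do not know whether a non-isotropic DPP can attain the constant of Theorem~\ref{t:lower}, or whether a Pfaffian process is needed. And like the spherical ensemble, our construction is specific to $\R^3$: we know of no exactly solvable isotropic process of lines with variance of order $N^{-1-2/(d-1)}$ in $\R^d$ for $d\ge4$.

\appendix
\section{Appendix}

\subsection{Proof of the trace inequality (Lemma~\ref{l:trace})}

The lemma is a matrix inequality of Berezin--Li--Yau type. For a constant magnetic field, the corresponding bound follows from the midpoint inequality for convex functions; see \citet[Proposition 4.2]{FrLoWe09}. We combine a noncommutative midpoint inequality with the regularized determinant used in the theory of Brown measures \citep{HaSc07}.

\emph{A midpoint inequality.} Let $X,Y$ be Hermitian $n\times n$ matrices, with eigenvalues $x_i,y_j$ and orthonormal eigenvectors $u_i,w_j$. Set $c_{ij}=u_i^*w_j$. We claim that
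\begin{equation}\label{e:HH}
\tr\Big(\frac{X+Y}2\Big)_+\le\sum_{i,j}|c_{ij}|^2\int_0^1\big(sx_i+(1-s)y_j\big)_+\dd s .
\end{equation}
Let $\Sigma$ be a Hermitian unitary matrix with $\Sigma(X+Y)=|X+Y|$, and set $d_{ij}=u_i^*\Sigma w_j$. With the convention $0/0=0$, the arithmetic--geometric mean inequality gives
\[
\tr|X+Y|=\sum_{i,j}(x_i+y_j)\,\overline{d_{ij}}\,c_{ij}\le\frac12\sum_{i,j}(|x_i|+|y_j|)\,|d_{ij}|^2+\frac12\sum_{i,j}\frac{(x_i+y_j)^2}{|x_i|+|y_j|}\,|c_{ij}|^2 .
\]
Both $(c_{ij})$ and $(d_{ij})$ are unitary, so we may replace $d_{ij}$ by $c_{ij}$ in the first sum on the right. Distinguishing whether $x$ and $y$ have the same sign, one checks that
\[
|x|+|y|+\frac{(x+y)^2}{|x|+|y|}=4\int_0^1|sx+(1-s)y|\dd s .
\]
This proves \eqref{e:HH} with absolute values in place of positive parts. With the identity function in their place, the two sides are equal. Averaging these two statements gives \eqref{e:HH}.

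\emph{A sum rule.} Identify $z$ with $z_1+\mathrm iz_2$, and let $D=A_1+\mathrm iA_2-z$. Then $H_z=(D^*D+DD^*)/2$. Let $\sigma_i,u_i$ and $\sigma'_j,w_j$ be the eigenvalues and eigenvectors of $D^*D$ and of $DD^*$. Define a positive measure $\lambda$ on $[0,\infty)$ by
\[
\int\varphi\dd\lambda=\frac1n\int_{\R^2}\sum_{i,j}|u_i^*w_j|^2\int_0^1\varphi\big(s\sigma_i+(1-s)\sigma'_j\big)\dd s\dd^2z .
\]
For $\kappa>0$, let $\Phi(z)=\tau\big(\log(D^*D+\kappa)\big)$. Then
\[
\partial_z\Phi=-\tau\big((D^*D+\kappa)^{-1}D^*\big),\qquad
\partial_{\bar z}\partial_z\Phi=\kappa\,\tau\big((D^*D+\kappa)^{-1}(DD^*+\kappa)^{-1}\big).
\]
Since $\partial_z\Phi=1/z+O(|z|^{-2})$ at infinity, Stokes' formula gives $\int\partial_{\bar z}\partial_z\Phi\dd^2z=\pi$. Moreover,
\[
\frac1{(\sigma+\kappa)(\sigma'+\kappa)}=\int_0^1\frac{\mathrm{d}s}{(s\sigma+(1-s)\sigma'+\kappa)^2}.
\]
Hence $\int(\sigma+\kappa)^{-2}\dd\lambda(\sigma)=\pi/\kappa$ for all $\kappa>0$. Write $(\sigma+\kappa)^{-2}=\int_0^\infty ye^{-y(\sigma+\kappa)}\dd y$, and use the injectivity of the Laplace transform twice. This shows that $\lambda$ is $\pi$ times the Lebesgue measure on $[0,\infty)$.

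Finally, apply \eqref{e:HH} to $X=t-D^*D$ and $Y=t-DD^*$, and integrate over $z$. We obtain
\[
\int_{\R^2}\tau\big((t-H_z)_+\big)\dd^2z\le\int(t-\sigma)_+\dd\lambda(\sigma)=\frac\pi2t^2 ,
\]
as claimed.\hfill$\square$

\subsection{Construction of the folding map (Lemma~\ref{l:fold})}

Lambert's azimuthal projection about a point is injective and preserves area. On a cap around that point, of radius at most some $r_\varepsilon>0$, its differential has norm at most $1+\varepsilon/2$. By Vitali's covering theorem, there are finitely many disjoint closed caps in the open northern hemisphere, with radii below $r_\varepsilon$ and total area larger than $2\pi(1-\varepsilon)$.

Enlarge these caps slightly, keeping them disjoint, inside the open hemisphere, and of radius below $r_\varepsilon$. Let $\varphi_i$ be Lambert's projection about the $i$-th center. Let $\zeta_i$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on the $i$-th cap and supported in its enlargement.

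For $\eta>0$, set $w_\eta(z)=\big(\mathrm{dist}(z_1,2\eta\mathbb Z),\mathrm{dist}(z_2,2\eta\mathbb Z)\big)$. This map is $1$-Lipschitz, takes its values in $[0,\eta]^2$, and is an isometry on each square of the grid $\eta\mathbb Z^2$. Define $F=\sum_i\zeta_i\,(w_\eta\circ\varphi_i)$ on the northern hemisphere, and extend it evenly.

The range of $F$ has diameter at most $\sqrt2\,\eta$. Its Lipschitz constant for the geodesic distance is at most $1+\varepsilon/2+\sqrt2\,\eta\max_i\mathrm{Lip}(\zeta_i)$. Since $F$ is even, the same constant is valid for $\delta$. The required bound on $|F(x)-F(y)|$ thus holds for $\eta$ small enough.

For the sets $C_\alpha$, intersect the $i$-th original cap with the preimages under $\varphi_i$ of the closed grid squares, each square being slightly shrunk about its center. If the shrinking is small enough, the total area is still at least $2\pi(1-\varepsilon)$.\hfill$\square$

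\end{document}
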